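# On the Dimension of the Solution Set of Weighted Least-Squares Problems, with Application to Diffusion Problems of Arbitrary Contrast

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forsgren and Sporre showed that the solution of a weighted least-squares problem stays bounded when the weight matrix ranges over the positive combinations of $t$ fixed positive semidefinite matrices. We show that all these solutions lie within relative energy error $\epsilon$ of one subspace of dimension $O_t((\log(2\chi)\log(1/\epsilon))^{t-1})$, where $\chi$ is a condition number of the fixed matrices. The bound holds in Hilbert space whenever $\chi<\infty$, and its order is optimal for each fixed $t$. For diffusion problems in $\mathbb R^d$ with one arbitrary conductivity on each of $t$ uniformly regular cells, the exponential dependence on $t$ is removed. If at most $m$ cells meet locally and the local condition numbers are bounded, then dimension $O(t\log^{d+m-1}(1/\epsilon))$ suffices for all contrasts. In the plane, for square integrable sources and the unweighted $H^1$ error, dimension $O(t\log^{2m}(t/\epsilon))$ suffices with no assumption on condition numbers. This includes checkerboards.

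**Key words.** weighted least-squares problem, semidefinite weights, Kolmogorov width, reduced basis, high contrast

**AMS subject classifications.** 65F20, 41A46, 65N15, 35J25

## 1. Introduction

Let $a_1,\dots,a_t$ be positive semidefinite symmetric bilinear forms on a real Hilbert space $V$, whose sum is the inner product of $V$. Given a bounded functional $f$ and weights $\alpha\in(0,\infty)^t$, let $u(\alpha)\in V$ solve

$$a_\alpha(u(\alpha),v)=f(v)\quad\text{for all }v\in V,\qquad a_\alpha=\sum_{j=1}^t\alpha_ja_j. \tag{1.1}$$

The *energy norm* is $\|v\|_\alpha=a_\alpha(v,v)^{1/2}$, and the *contrast* of $\alpha$ is $\max_j\alpha_j/\min_j\alpha_j$. For $1\le\kappa\le\infty$, let $N(\epsilon,\kappa)$ be the least dimension of a subspace $X$ such that

$$\min_{x\in X}\|u(\alpha)-x\|_\alpha\le\epsilon\,\|u(\alpha)\|_\alpha\quad\text{for all $\alpha$ of contrast at most }\kappa. \tag{1.2}$$

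The minimum is attained by the solution of (1.1) restricted to $X$. A space satisfying (1.2) therefore replaces the whole family of problems by problems of size $\dim X$.

In finite dimension, this setting contains the weighted least-squares problem

$$\underset{\pi}{\text{minimize}}\quad\|W(\alpha)^{1/2}(A^T\pi-g)\|_2^2,\qquad W(\alpha)=\sum_{j=1}^t\alpha_jW_j,\quad W_j\succeq0. \tag{1.3}$$

For diagonal weights, its solution is bounded uniformly in $\alpha$; see Dikin [9], Stewart [15] and Todd [16]. Forsgren and Sporre [10] proved the same for arbitrary semidefinite $W_j$. Diagonal weights in Hilbert space were studied by Antezana et al. [3]. A bounded set in a space of high dimension can still be very large, and our purpose is to determine how large the set of solutions is.

For bounded contrast, polynomial expansions give exponentially convergent subspaces; see Maday, Patera and Turinici [11] for one parameter and Bachmayr and Cohen [5] for several. The closest work on unbounded contrast is by Cohen, Dahmen, Dolbeault and Somacal [7]. They treat diffusion problems with $t$ cells, under a Lipschitz condition on unions of cells that excludes the checkerboard. They obtain relative $H^1$ error $C\exp(-cn^{1/(2t-2)})$ in dimension $n$, that is, a dimension of order $\log^{2t-2}(1/\epsilon)$. As they point out, this bound suffers from the curse of dimensionality as $t$ grows.

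We prove three results.

1. For general forms with finite condition number $\chi$, the order of $N(\epsilon,\infty)$ is at most $(\log(2\chi)\log(1/\epsilon))^{t-1}$. This is best possible for each fixed $t$. If $\chi=\infty$, there is an $f$ for which no finite dimension suffices.
2. For diffusion problems with uniformly regular cells and bounded local condition numbers, $N(\epsilon,\infty)$ is at most *linear* in $t$, and the power of $\log(1/\epsilon)$ does not depend on $t$. Linear growth is necessary. Without the assumption on condition numbers, the same bound holds with an additional power of $\log\kappa$.
3. In the plane, for $f\in L^2$ and the unweighted $H^1$ error, a bound nearly linear in $t$ holds for all contrasts, also in the presence of cross points.

Section 2 collects background material. Section 3 treats general forms. Section 4 shows that, locally, the solution of a diffusion problem is almost determined by a few weights and a few functionals. Section 5 combines these two sections to give the main theorem. Section 6 treats cross points. The lower bound for general forms is proved in the appendix.

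### 1.1. Motivation

Let a bounded open set $\Omega\subset\mathbb R^d$ be divided, up to a null set, into disjoint connected open *cells* $\Omega_1,\dots,\Omega_t$. Let $K$ be a fixed measurable, symmetric, uniformly elliptic matrix field, and put

$$V=H_0^1(\Omega),\qquad a_j(u,v)=\int_{\Omega_j}\nabla u\cdot K\nabla v. \tag{1.4}$$

Then (1.1) is the diffusion equation with conductivity $\alpha_jK$ on $\Omega_j$. The fixed forms are far from rank one, and their number may be large. In design and inverse problems the equation is solved for many $\alpha$, with nearly insulating and nearly perfectly conducting cells side by side.

The energy estimate (1.2) implies an estimate of the kind used in [7]. Scale $\alpha$ so that $\min_j\alpha_j=1$. The error in the norm of $V$ is then at most $\epsilon\|u(\alpha)\|_\alpha\le\epsilon\|f\|_{V^*}$. Testing (1.1) in a cell of weight one shows that $\|u(\alpha)\|$ is at least the smallest norm of $f$ on a space $H^1_0(\Omega_j)$.

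### 1.2. Notation

The norm of $V$ is $\|\cdot\|$. The operator representing $a_j$ is $M_j$, so that $\sum_jM_j=I$. We write $M(\alpha)=\sum_j\alpha_jM_j$. For $S\subseteq\{1,\dots,t\}$, put $a_S=\sum_{j\in S}a_j$ and $M_S=\sum_{j\in S}M_j$.

The *condition number* $\chi\in[1,\infty]$ is the least number such that

$$a_S(v,v)\ge\chi^{-2}\|v\|^2\quad\text{for all $S$ and all }v\perp\ker M_S. \tag{1.5}$$

It is finite exactly when every $M_S^{1/2}$ has closed range. In particular, it is finite in finite dimension. Unless otherwise stated, $0<\epsilon\le1/2$. Constants $c,C>0$ may change from line to line.

## 2. Background

For a closed subspace $X$, let $u_X$ be the solution of (1.1) restricted to $X$. It is the $a_\alpha$-orthogonal projection of $u=u(\alpha)$ onto $X$, and

$$\|u_X\|_\alpha^2=\sup_{x\in X}\big(2f(x)-a_\alpha(x,x)\big),\qquad\|u-u_X\|_\alpha^2=\|u\|_\alpha^2-\|u_X\|_\alpha^2. \tag{2.1}$$

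We shall need approximations that reproduce some functionals exactly. The following elementary lemma shows that this costs little.

**Lemma 2.1.** *Let $U$ and $X$ be finite-dimensional subspaces of a Hilbert space, and suppose that $\operatorname{dist}(y,X)\le\epsilon\|y\|$ for all $y\in U$. Then for every $v\in U$ there is an $x\in X$ with $v-x\perp U$ and $\|v-x\|\le2\epsilon\|v\|$.*

*Proof.* Let $P_U$ and $P_X$ be the orthogonal projections. For $y\in U$,
$$\langle P_UP_Xy,y\rangle=\|P_Xy\|^2\ge(1-\epsilon^2)\|y\|^2.$$
Hence there is a $y\in U$ with $P_UP_Xy=v$ and $\|y\|\le\|v\|/(1-\epsilon^2)$. Put $x=P_Xy$. Then $v-x\perp U$ and $\|x\|^2=\langle v,y\rangle$. Therefore
$$\|v-x\|^2=\|x\|^2-\|v\|^2\le\frac{\epsilon^2}{1-\epsilon^2}\|v\|^2.\qquad∎$$

## 3. Positive combinations of semidefinite forms

We first construct finitely many families of preconditioners that together cover all weights. Separating the weights into layers at large gaps is an idea of Vavasis and Ye [17]. Rounding on a logarithmic grid is used in [7, 11].

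**Lemma 3.1.** *Let $\Gamma=\min\{\chi,\kappa\}<\infty$. The weights of contrast at most $\kappa$ can be divided into at most $(Ct^2\log(2t\Gamma))^{t-1}$ classes, with $C$ absolute, so that the following holds. For each class there are indices $i_1,\dots,i_q$ and bounded operators $R_1,\dots,R_q$ such that, for every $\alpha$ in the class, $\sum_p\alpha_{i_p}^{-1}R_p$ is the inverse of a positive definite operator $B(\alpha)$ with*

$$\tfrac12B(\alpha)\preceq M(\alpha)\preceq\tfrac32B(\alpha). \tag{3.1}$$

*Proof.* Suppose first that $\chi<\kappa$, and let $\delta=1/(100t\chi^2)$. Sort the weights in decreasing order. Start a new layer whenever a weight is less than $\delta$ times its predecessor. This gives layers $G_1,\dots,G_q$. Let $\tau_p=\alpha_{i_p}$ be the first weight in $G_p$ and $\sigma_p$ the last. Then $\tau_p<\delta\sigma_i$ for $i<p$.

Put
$$Z_0=V,\qquad Z_p=\ker M_{G_1\cup\dots\cup G_p},\qquad V_p=Z_{p-1}\cap Z_p^\perp.$$
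Since $Z_q=\{0\}$, every $v$ has an orthogonal decomposition $v=\sum_pv_p$ with $v_p\in V_p$. Define
$$Q_p(v)=\sum_{j\in G_p}\alpha_ja_j(v,v),\qquad Q(v)=\sum_pQ_p(v_p).$$
The forms of the earlier layers vanish on $V_p$, so (1.5) gives $Q_p(v_p)\ge\sigma_p\chi^{-2}\|v_p\|^2$. With $v_{<p}=\sum_{i<p}v_i$, it follows that

$$Q_p(v_{<p})\le\tau_p\sum_{i<p}\|v_i\|^2\le\delta\chi^2Q(v). \tag{3.2}$$

For $i>p$, the vector $v_i$ lies in the kernel of $Q_p$. Hence $\|v\|_\alpha^2=\sum_pQ_p(v_p+v_{<p})$. The triangle inequality and (3.2) give
$$\big|\,\|v\|_\alpha-Q(v)^{1/2}\big|\le(t\delta\chi^2)^{1/2}Q(v)^{1/2}=\tfrac1{10}Q(v)^{1/2}.$$

For $j\in G_p$, let $\beta_j$ be the integer power of $6/5$ with $\beta_j\le\alpha_j/\tau_p<\frac65\beta_j$. Let $B(\alpha)$ represent the quadratic form
$$b(v)=\sum_p\tau_p\sum_{j\in G_p}\beta_ja_j(v_p,v_p).$$
Then $b\le Q\le\frac65b$, so that $0.81\,b(v)\le\|v\|_\alpha^2\le1.452\,b(v)$. This proves (3.1).

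Let $R_p$ be the inverse of the compression of $\sum_{j\in G_p}\beta_jM_j$ to $V_p$, extended by zero. Then $B(\alpha)^{-1}=\sum_p\tau_p^{-1}R_p$. The $R_p$ depend only on the ordering, the layers and the $\beta_j$, and these data define the class.

There are $t!\le t^{t-1}$ orderings. Each of the $t-1$ later positions either starts a layer or has $\alpha_j/\tau_p\in[\delta^{t-1},1]$. This leaves at most $Ct\log(2t\chi)$ possibilities per position.

If $\kappa\le\chi$, use a single layer. Then $V_1=V$ and $Q(v)=\|v\|_\alpha^2$, and each $\beta_j$ has at most $C\log(2\kappa)$ possible values. ∎

We now expand the inverse in a Neumann series, as is done for bounded contrast in [5]. Although the preconditioner depends on $\alpha$, the terms are Laurent polynomials, so they have few coefficients.

**Theorem 3.2.** *Let $\Gamma=\min\{\chi,\kappa\}<\infty$. There are bounded operators $T_1,\dots,T_n:V^*\to V$, with*

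$$n\le\big(Ct^2\log(2t\Gamma)\log(1/\epsilon)\big)^{t-1} \tag{3.3}$$

*and $C$ absolute, such that for every $f$ the space $X=\operatorname{span}\{T_1f,\dots,T_nf\}$ satisfies* (1.2).

*Proof.* Identify $V^*$ with $V$, fix a class from Lemma 3.1, and let $k=\lceil\log_2(1/\epsilon)\rceil$. Put
$$E(\alpha)=I-B(\alpha)^{-1}M(\alpha),\qquad P(\alpha)=\sum_{i=0}^{k-1}E(\alpha)^iB(\alpha)^{-1}.$$
The operator $E(\alpha)$ is self-adjoint with respect to $a_\alpha$, and by (3.1) its spectrum lies in $[-\frac12,\frac12]$. Since $u(\alpha)-P(\alpha)f=E(\alpha)^ku(\alpha)$, we have
$$\|u(\alpha)-P(\alpha)f\|_\alpha\le\epsilon\|u(\alpha)\|_\alpha.$$

On the class, $P(\alpha)$ is a Laurent polynomial in $\alpha$ with fixed operator coefficients. It is homogeneous of degree $-1$, and all exponents lie between $-k$ and $k-1$. It therefore has at most $(2k)^{t-1}$ coefficients. Take as $T_\nu$ the coefficients from all classes. ∎

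Because the construction is linear in $f$, it applies to a whole space of right-hand sides.

**Corollary 3.3.** *Let $\Gamma<\infty$, let $n$ be as in Theorem 3.2, and let $L\subset V^*$ be a finite-dimensional subspace. There is a subspace $X$ with $\dim X\le n\dim L$ and the following property. If $\alpha$ has contrast at most $\kappa$ and $a_\alpha(v,\cdot)\in L$, then some $x\in X$ satisfies*
$$\|v-x\|_\alpha\le2\epsilon\|v\|_\alpha\qquad\text{and}\qquad\ell(x)=\ell(v)\ \text{ for all }\ell\in L.$$

*Proof.* Take $X=\sum_\nu T_\nu L$. Apply Lemma 2.1, with inner product $a_\alpha$, to $U=\{y:a_\alpha(y,\cdot)\in L\}$. ∎

For the problem of Forsgren and Sporre, this gives the following.

**Corollary 3.4.** *In* (1.3), *let $A$ have full row rank, let $\sum_jW_j\succ0$, and let $g\notin\operatorname{range}A^T$. Let $\chi$ be the condition number of the forms $r^TW_jr$ on $V=\operatorname{range}(A^T\ \ g)$. There is a subspace whose dimension obeys* (3.3) *with $\Gamma=\chi$, such that restricting $\pi$ to it multiplies the optimal value of* (1.3) *by at most $1+4\epsilon^2$, for every $\alpha>0$.*

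*Proof.* Define $\ell(A^T\pi-sg)=s$. The optimal residual $v$ minimizes $\|v\|_\alpha$ subject to $\ell(v)=1$, so $a_\alpha(v,\cdot)$ is a multiple of $\ell$. Corollary 3.3 gives an $x\in X$ with $\ell(x)=1$ and
$$\|x\|_\alpha^2=\|v\|_\alpha^2+\|x-v\|_\alpha^2\le(1+4\epsilon^2)\|v\|_\alpha^2.$$
Take the $\pi$-components of the elements of $X$. ∎

The next two propositions show that neither the hypothesis nor the order of the bound in Theorem 3.2 can be improved for unbounded contrast.

**Proposition 3.5.** *If $\chi=\infty$, there is an $f$ such that $N(\epsilon,\infty)=\infty$ for every $\epsilon<1$.*

*Proof.* Choose $S$ such that $M_S^{1/2}$ does not have closed range. Choose $f$ in $(\ker M_S)^\perp$ but outside that range. Then $\sup_v(2f(v)-a_S(v,v))=\infty$. Let $\alpha_j=1$ for $j\in S$, and let the other weights tend to zero. By (2.1), $\|u(\alpha)\|_\alpha\to\infty$.

If $X$ is finite dimensional, then $\sup_{x\in X}(2f(x)-a_S(x,x))$ is finite, since $f$ vanishes on $X\cap\ker M_S$. Thus $\|u_X\|_\alpha$ stays bounded, and the relative error tends to one. ∎

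**Proposition 3.6.** *For each $t\ge2$ there are $c,\epsilon_0,\Gamma_0>0$ with the following property. For every $\Gamma\ge\Gamma_0$ there are forms with $\chi\le\Gamma$ and a functional $f$ such that*
$$N(\epsilon,\infty)\ge c\big(\log\Gamma\,\log(1/\epsilon)\big)^{t-1}\qquad\text{for all }\epsilon\le\epsilon_0.$$

*Proof.* See the appendix. ∎

## 4. Localization

By Proposition 3.6, the exponent $t-1$ can be avoided only by using more structure. From now on the forms are those of (1.4), and $f\in H^{-1}(\Omega)$. We assume that there are $\gamma\ge1$ and $m\ge1$ such that the following hold.

- **(A1)** $\gamma^{-1}I\preceq K\preceq\gamma I$ almost everywhere.
- **(A2)** Every cell has diameter at most $\gamma$, and every $v\in H^1(\Omega_j)$ has an extension $\tilde v\in H^1_{\rm loc}(\mathbb R^d)$ with $\|\nabla\tilde v\|_{L^2(\mathbb R^d)}\le\gamma\|\nabla v\|_{L^2(\Omega_j)}$.
- **(A3)** Every open ball of radius 4 meets at most $m$ cells.

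The radius only fixes the unit of length. After a dilation, any finite partition into Lipschitz domains satisfies (A2) and (A3), with $m$ the largest number of cells whose closures share a point. This follows from the extension theorem [14, Chapter VI], the Poincaré inequality and compactness. For a periodic pattern, $\gamma$ and $m$ do not depend on $t$. *In sections 4–6, constants depend only on $d$, $\gamma$ and $m$.*

Fix a center $x_0$, write $B_r=B(x_0,r)$, and let $S$ be the set of indices of the cells that meet $B_4$. Let $H_S$ be the closure in $\bigoplus_{j\in S}H^1(\Omega_j)$ of the restrictions of functions in $H^1_0(\Omega)$. By density, $H_S$ is invariant under multiplication by bounded Lipschitz functions. If such a function is supported in $B_4$, the product, extended by zero, lies in $H_0^1(\Omega)$.

Let $Z_S$ consist of the elements of $H_S$ that are constant on each cell, so that $\dim Z_S\le m$. By (A2), each cell satisfies a Poincaré inequality. The cellwise gradient therefore has closed range and finite-dimensional kernel, and so it maps closed subspaces onto closed subspaces. Hence $H_S/Z_S$ is a Hilbert space with inner product $a_S$.

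The forms $a_j$, $j\in S$, have a condition number (1.5) on this space. The largest of these numbers over all centers is the *local condition number* $\chi_{\rm loc}$. It may be infinite.

For $0<h\le1$ and $z,y\in H_S$, write
$$a^S_\alpha=\sum_{j\in S}\alpha_ja_j,\qquad|z|_S^2=a_\alpha^S(z,z),$$
$$(z,y)_S=\sum_{j\in S}\alpha_j\int_{\Omega_j}zy,\qquad\|z\|_h^2=|z|_S^2+h^{-2}(z,z)_S.$$
A *piece* is a nonempty intersection of a cell $\Omega_j$, $j\in S$, with an open cube of the grid $h\mathbb Z^d$. There are at most $Ch^{-d}$ pieces. Let $\Pi$ replace a function by its mean on each piece. Since no piece crosses an interface, the following inequality does not depend on the weights.

**Lemma 4.1.** *For all $z\in H_S$ and all $\alpha$, we have $(z-\Pi z,z-\Pi z)_S\le Ch^2|z|_S^2$.*

*Proof.* Let $\tilde z$ extend $z|_{\Omega_j}$ as in (A2), and let $\tilde z_Q$ be its mean over a grid cube $Q$. The mean is the best constant approximation on a piece. Hence
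$$\|z-\Pi z\|^2_{L^2(\Omega_j)}\le\sum_Q\|\tilde z-\tilde z_Q\|^2_{L^2(Q)}\le Ch^2\|\nabla\tilde z\|^2_{L^2(\mathbb R^d)}\le Ch^2a_j(z,z).$$
Multiply by $\alpha_j$ and sum over $j\in S$. ∎

Fix a cutoff $\eta$ with $0\le\eta\le1$ and $|\nabla\eta|\le2$, equal to one on $B_3$ and supported in $B_4$. Let $L\subset H_S^*$ be spanned by the functional $z\mapsto f(\eta z)$ and the integrals over the pieces. Then $L$ does not depend on $\alpha$, and $\dim L\le Ch^{-d}$.

The next lemma says that, up to an exponentially small error, the distant weights act on $B_1$ only through $L$. Exponential decay induced by local averages is the mechanism of Målqvist and Peterseim [12]. A penalized form for high contrast appears in Chung, Efendiev and Leung [6]. The exponential weight in the proof is Agmon's [2].

**Lemma 4.2.** *There is a constant $\beta>0$ with the following property. For every $\alpha$, the restriction of $u=u(\alpha)$ to the cells of $S$ can be written as $u=v+w$, with $v,w\in H_S$, so that*
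$$a^S_\alpha(v,\cdot)\in L,\qquad|v|_S\le C|u|_S,$$
*and, for every Lipschitz function $\xi$ supported in $B_1$,*
$$|\xi w|_S\le C\|\xi\|_{W^{1,\infty}}\,e^{-\beta/h}\,|u|_S.$$

*Proof.* On $H_S$, define
$$b(y,z)=a^S_\alpha(y,z)+h^{-2}(\Pi y,\Pi z)_S,\qquad F(z)=a_\alpha^S(u,(1-\eta)z).$$
Lemma 4.1 gives $b(z,z)\ge c\|z\|_h^2$. Since $h\le1$, we also have $|F(z)|\le C|u|_S\|z\|_h$. Let $w\in H_S$ solve $b(w,\cdot)=F$. Then $\|w\|_h\le C|u|_S$, so $v=u-w$ satisfies $|v|_S\le C|u|_S$. Moreover,
$$a_\alpha^S(v,z)=a_\alpha^S(u,\eta z)+h^{-2}(\Pi w,\Pi z)_S=f(\eta z)+h^{-2}(\Pi w,z)_S.$$
This functional belongs to $L$.

It remains to prove the decay. For $0<\beta\le1$, put
$$\psi(x)=\frac\beta h\min\{1,(2-|x-x_0|)_+\},\qquad y=e^\psi w.$$
We test the equation for $w$ with $e^\psi y$. For the gradient term,
$$\nabla(e^{-\psi}y)\cdot K\nabla(e^\psi y)=\nabla y\cdot K\nabla y-y^2\,\nabla\psi\cdot K\nabla\psi\ge\nabla y\cdot K\nabla y-\gamma\beta^2h^{-2}y^2.$$
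On a piece $D$, the function $\psi$ differs from a constant $\psi_D$ by at most $\beta\sqrt d$. The factors $e^{\pm\psi_D}$ cancel, and therefore
$$\int_D\Pi(e^{-\psi}y)\,\Pi(e^\psi y)\ge\int_D(\Pi y)^2-C\beta\int_Dy^2.$$
Together these estimates give
$$b(w,e^\psi y)\ge b(y,y)-C\beta\|y\|_h^2\ge\tfrac c2\|y\|_h^2,$$
once $\beta$ is a sufficiently small constant.

On the other hand, $\psi=0$ on the support of $1-\eta$, so that $F(e^\psi y)=F(y)\le C|u|_S\|y\|_h$. Hence $\|y\|_h\le C|u|_S$. Finally, $\psi=\beta/h$ on $B_1$, so $\xi w=e^{-\beta/h}\xi y$. ∎

## 5. Problems with many weights

The function $v$ of Lemma 4.2 solves a problem with at most $m$ weights, to which section 3 applies. We join the local approximations by a partition of unity, as Babuška and Lipton [4] do for a single coefficient. Localized reduced bases for parametric problems have been used by Abdulle and Henning [1].

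At unbounded contrast there is one further difficulty. An error that is almost constant on a highly conducting cell can have small energy, while its product with a cutoff has very large energy. The exact reproduction of functionals in Corollary 3.3 rules this out. The following theorem is our main result.

**Theorem 5.1.** *Assume* (A1)–(A3), *let $f\in H^{-1}(\Omega)$, and let $\Gamma=\min\{\chi_{\rm loc},\kappa\}<\infty$. Then*

$$N(\epsilon,\kappa)\le C\,t\,\big(\log(2\Gamma)\big)^{m-1}\big(\log(1/\epsilon)\big)^{d+m-1}, \tag{5.1}$$

*where $C$ depends only on $d$, $\gamma$ and $m$. A space of this dimension satisfying* (1.2) *can be spanned by functions supported in unit balls.*

*Proof.* Take the points $x_p$ of the lattice $d^{-1/2}\mathbb Z^d$ for which $B(x_p,1)$ meets $\Omega$. Choose a partition of unity $\xi_p$ on $\Omega$, subordinate to these balls, with $\|\xi_p\|_{W^{1,\infty}}\le C$. By (A2), there are at most $Ct$ points, and each cell meets at most $C$ of the balls $B(x_p,4)$. Let $0<\epsilon'\le1/2$ and $h=\min\{1,\beta/\log(1/\epsilon')\}$.

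*The local spaces.* Fix $p$, and use the notation of section 4 with center $x_p$ and $S=S_p$. Let $L^0$ consist of the elements of $L$ that vanish on $Z_S$. Apply Corollary 3.3, with accuracy $\epsilon'$, to $H_S/Z_S$ and $L^0$. Let $X_p\subset H_S$ be the preimage of the resulting space. It does not depend on $\alpha$, and

$$\dim X_p\le Ch^{-d}\big(\log(2\Gamma)\log(1/\epsilon')\big)^{m-1}. \tag{5.2}$$

*The local error.* Let $\alpha$ have contrast at most $\kappa$, and write $u(\alpha)=v+w$ as in Lemma 4.2. The functional $a_\alpha^S(v,\cdot)$ lies in $L^0$. Hence there is a $v_p\in X_p$ such that $e=v-v_p$ is annihilated by $L^0$ and satisfies $|e|_S\le2\epsilon'|v|_S$.

The map $\ell\mapsto\ell(e)$ on $L$ thus factors through the restriction $L\to Z_S^*$. It therefore agrees with evaluation at some $z\in Z_S$. Adding $z$ to $v_p$ does not change $|e|_S$, and it makes $\ell(e)=0$ for all $\ell\in L$. In particular $\Pi e=0$, and Lemma 4.1 gives $(e,e)_S\le C|e|_S^2$. It follows that $|\xi_pe|_S\le C|e|_S$. With Lemma 4.2, we obtain

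$$\|\xi_p(u-v_p)\|_\alpha\le|\xi_pe|_{S_p}+|\xi_pw|_{S_p}\le C\epsilon'\,|u|_{S_p}. \tag{5.3}$$

*The global error.* Let $X=\sum_p\xi_pX_p\subset H_0^1(\Omega)$. The supports of the $\xi_p$ have bounded overlap, and each cell occurs in boundedly many $S_p$. Hence (5.3) gives
$$\Big\|u-\sum_p\xi_pv_p\Big\|_\alpha^2\le C\sum_p\|\xi_p(u-v_p)\|_\alpha^2\le C\epsilon'^2\sum_p|u|_{S_p}^2\le C\epsilon'^2\|u\|_\alpha^2.$$
Take $\epsilon'$ to be a small constant multiple of $\epsilon$, and sum (5.2) over $p$. ∎

For unbounded contrast, the factor $t$ in (5.1) cannot be reduced.

**Proposition 5.2.** *If $f$ does not vanish on any of the spaces $H_0^1(\Omega_j)$, then $N(\epsilon,\infty)\ge t$ for every $\epsilon<1$.*

*Proof.* Let a finite-dimensional $X$ satisfy (1.2) with $\kappa=\infty$. Let $\alpha_j\to0$, with the other weights equal to one. Testing with $H^1_0(\Omega_j)$ in (2.1) shows that $\|u\|_\alpha\to\infty$. Thus $\|u_X\|_\alpha\to\infty$, and $\sum_{i\ne j}a_i$ cannot be positive definite on $X$. So $X$ contains a nonzero function whose gradient vanishes outside $\Omega_j$. These $t$ functions are linearly independent. ∎

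We next give a geometric condition under which the condition numbers are finite. For a set $J$ of indices, let $U_J$ be the interior of $(\mathbb R^d\setminus\Omega)\cup\bigcup_{j\in J}\overline{\Omega}_j$.

**Lemma 5.3.** *If $\Omega$, the cells and all the sets $U_J$ have Lipschitz boundaries, then $\chi$ and $\chi_{\rm loc}$ are finite.*

*Proof.* Extend $v\in H_0^1(\Omega)$ by zero, restrict it to $U_J$, and apply a bounded extension operator $H^1(U_J)\to H^1(\mathbb R^d)$. The result lies in $H_0^1(\Omega)$ and agrees with $v$ on the cells of $J$. Its norm is bounded by a multiple of the $H^1$ norm of $v$ on those cells.

The restrictions of $H_0^1(\Omega)$ to the cells of $J$ therefore form a closed space. For $J\subseteq S$, this is also the space of restrictions of $H_S$. Its image under the cellwise gradient is closed, as noted in section 4. This is the closed range property equivalent to (1.5). ∎

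**Corollary 5.4.** *Let $\Omega$ be the interior of any union of $t$ closed cells of a regular hexagonal tiling, let $K=I$, and let $f\in H^{-1}(\Omega)$. Then $N(\epsilon,\infty)\le Ct\log^4(1/\epsilon)$, with an absolute constant $C$.*

*Proof.* Dilate so that the side length is 9. Nonadjacent hexagons then have distance at least 9, so $m=3$. The interior of any finite or cofinite union of closed hexagons has a Lipschitz boundary, so Lemma 5.3 applies.

Multiplication by a cutoff shows that $H_S$ depends only on the cells of $S$ and on which of their neighbors belong to $\Omega$. Up to translation there are finitely many such configurations. Hence $\chi_{\rm loc}$ is bounded by an absolute constant, and Theorem 5.1 gives the result. ∎

## 6. Planar partitions with cross points

Lemma 5.3 does not apply when two cells touch at a single point, as in a checkerboard. Theorem 5.1 still applies, with a power of $\log\kappa$. In the plane, this dependence can be removed if the error is measured in the unweighted norm. The reason is that the weights can be capped at a level polynomial in $t/\epsilon$. We add one assumption.

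- **(A4)** $\Omega\subset\mathbb R^2$ is a Lipschitz domain, and every cell and every component of $\mathbb R^2\setminus\overline\Omega$ has diameter at least $1/\gamma$.

The following lemma shows that a highly conducting cell carries little energy. It combines the Courant–Lebesgue selection of a circle [8] with Stampacchia's truncation method [13].

**Lemma 6.1.** *Assume* (A1)–(A4). *If $\|f\|_{L^2}=1$ and all weights are at least one, then $u=u(\alpha)$ satisfies $\|u\|_\alpha\le C\sqrt t$ and*
$$\alpha_ja_j(u,u)\le Ct\,\alpha_j^{-1/4},\qquad j=1,\dots,t.$$

*Proof.* Extend $u$ by zero. We use the planar Sobolev inequality

$$\|z\|_{L^2}\le C\,|\{z\ne0\}|^{1/2}\,\|\nabla z\|_{L^2}. \tag{6.1}$$

Since $|\Omega|\le Ct$, it gives $\|u\|_\alpha\le C\sqrt t$. We also have $\|f\|_{L^1}\le C\sqrt t$.

Fix $j$, and put $k=\alpha_j$ and $r_0=1/(3\gamma)$. Let $\tilde u$ extend $u|_{\Omega_j}$ as in (A2), so that $\|\nabla\tilde u\|_{L^2}\le C\sqrt{t/k}$. Let $c_j$ be the mean of $\tilde u$ over a fixed disc of radius $2\gamma$ centered in $\Omega_j$. We claim that

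$$|u-c_j|\le C\sqrt t\,k^{-1/4}\quad\text{almost everywhere in }\Omega_j. \tag{6.2}$$

*Choice of a circle.* Let $x\in\Omega_j$. For $z\in H^1_{\rm loc}(\mathbb R^2)$, polar coordinates give
$$\int_0^\infty\big(\operatorname{osc}_{\partial B(x,r)}z\big)^2\,\frac{dr}r\le2\pi\|\nabla z\|_{L^2}^2.$$
Hence there is a radius $r\in(r_0e^{-2\sqrt k},r_0e^{-\sqrt k})$ for which both $u$ and $\tilde u$ have oscillation at most $C\sqrt t\,k^{-1/4}$ on $\partial B(x,r)$. After excluding a null set of radii, both traces are continuous, they agree in $\Omega_j$, and the trace of $u$ vanishes outside $\overline\Omega$.

By radial integration and the Cauchy–Schwarz inequality, the means of $\tilde u$ on the circles of radii $r$ and $r_0$ differ by at most
$$C\big(\log(r_0/r)\big)^{1/2}\|\nabla\tilde u\|_{L^2}\le C\sqrt t\,k^{-1/4}.$$
By the trace and Poincaré inequalities, the mean on the larger circle differs from $c_j$ by at most $C\sqrt{t/k}$. The smaller circle meets $\Omega_j$, which is connected and has diameter greater than $2r$. We conclude that $|u-c_j|\le\omega$ on $\partial B(x,r)$, where $\omega=C\sqrt t\,k^{-1/4}$.

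If $B(x,r)\not\subset\Omega$, then by (A4) the circle also meets the exterior of $\Omega$. In that case $|c_j|\le\omega$.

*The interior of the circle.* In either case, for $\lambda\ge c_j+\omega$ the function $z_\lambda=(u-\lambda)_+\mathbf 1_{B(x,r)}$ lies in $H_0^1(\Omega)$. Let $\mu(\lambda)=|\{z_\lambda>0\}|$. Testing (1.1) with $z_\lambda$ and using (6.1) gives $\|\nabla z_\lambda\|_{L^2}\le C\mu(\lambda)^{1/2}$. Only the lower bound on the weights is used here. By (6.1) again,
$$Y(\lambda):=\int z_\lambda\le C\mu(\lambda)^{3/2}.$$
Since $Y'=-\mu$ almost everywhere, we have $(Y^{1/3})'\le-c$ as long as $Y>0$. Initially $Y^{1/3}\le Cr$. Hence $u\le c_j+\omega+Cr$ in $B(x,r)$.

The lower bound is proved in the same way. Since $r\le e^{-\sqrt k}\le k^{-1/4}$, and countably many such discs cover $\Omega_j$, this proves (6.2).

*The energy.* Let $I_j$ be the interval of values allowed by (6.2), and put $T(s)=\int_0^s\mathbf 1_{I_j}$. Testing (1.1) with $T(u)$ gives
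$$\alpha_ja_j(u,u)\le a_\alpha(u,T(u))=\int fT(u)\le\|f\|_{L^1}|I_j|\le Ct\,k^{-1/4}.\qquad∎$$

Since $u(s\alpha)=u(\alpha)/s$, the normalization of $\alpha$ in the next theorem is no restriction.

**Theorem 6.2.** *Assume* (A1)–(A4), *and let $f\in L^2(\Omega)$. There are a number $\kappa\le(Ct/\epsilon)^8$ and a subspace $X\subset H_0^1(\Omega)$ with*
$$\dim X\le C\,t\,\log^{2m}(t/\epsilon)$$
*such that the following holds for every $\alpha$ with $\min_j\alpha_j=1$. The solution $x$ of* (1.1) *restricted to $X$, with the capped weights $\min\{\alpha_j,\kappa\}$, satisfies*
$$\|u(\alpha)-x\|\le\epsilon\|f\|_{L^2}.$$

*Proof.* We may assume $\|f\|_{L^2}=1$. The function $\mathcal E(\alpha)=f(u(\alpha))$ is smooth, and $\partial\mathcal E/\partial\alpha_j=-a_j(u(\alpha),u(\alpha))$. Let $\alpha^k$ have components $\min\{\alpha_j,k\}$. For all but finitely many $k\ge1$, Lemma 6.1 gives
$$-\frac d{dk}\mathcal E(\alpha^k)=\sum_{j:\,\alpha_j>k}a_j\big(u(\alpha^k),u(\alpha^k)\big)\le Ct^2k^{-5/4}.$$
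Since $\alpha^k=\alpha$ for large $k$, integration gives $\mathcal E(\alpha^\kappa)-\mathcal E(\alpha)\le Ct^2\kappa^{-1/4}$. As $\alpha^\kappa\le\alpha$, it follows that
$$\|u(\alpha)-u(\alpha^\kappa)\|_{\alpha^\kappa}^2=\|u(\alpha)\|_{\alpha^\kappa}^2-2\mathcal E(\alpha)+\mathcal E(\alpha^\kappa)\le\mathcal E(\alpha^\kappa)-\mathcal E(\alpha)\le Ct^2\kappa^{-1/4}.$$
Choose $\kappa=(Ct/\epsilon)^8$ so that the last quantity is at most $\epsilon^2/4$.

Let $X$ be the space of Theorem 5.1 for contrast $\kappa$ and accuracy $\epsilon/(C\sqrt t)$. By Lemma 6.1, $\|u(\alpha^\kappa)-x\|_{\alpha^\kappa}\le\epsilon/2$. The error bound follows because $\|\cdot\|\le\|\cdot\|_{\alpha^\kappa}$. The dimension bound is (5.1) with $d=2$ and $\Gamma\le\kappa$. ∎

For a square divided into $t$ equal squares we have $m=4$, and the dimension is $O(t\log^8(t/\epsilon))$.

## 7. Summary

For $t$ semidefinite forms with finite condition number $\chi$, the solutions for all positive weights are approximated in relative energy by one subspace. Its dimension has the optimal order $(\log(2\chi)\log(1/\epsilon))^{t-1}$ for fixed $t$, whatever the dimension of the underlying space. For diffusion problems satisfying (A1)–(A3) with bounded local condition numbers, the dimension is linear in $t$ and polylogarithmic in $1/\epsilon$, for all contrasts. In the plane, under (A4) and for $f\in L^2$, a nearly linear bound holds for the unweighted error without any condition number.

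The proofs rest on a layered preconditioner whose Neumann series consists of Laurent polynomials, and on a localization whose constants do not depend on the weights.

Two questions remain open. The exponent $d+m-1$ in Theorem 5.1 is not claimed to be optimal, since Proposition 3.6 concerns general forms. Also, the proof of Lemma 6.1 is two dimensional. For partitions in higher dimensions with $\chi_{\rm loc}=\infty$, we have only the bound (5.1), which contains a power of $\log\kappa$.

## Appendix. Proof of the lower bound

We prove Proposition 3.6. Here constants dep only on $t$. Identify $P=\{x\in\mathbb R^t:\sum_jx_j=0\}$ isometrically with $\mathbb R^{t-1}$. Subscripts $j$ continue to denote coordinates in $\mathbb R^t$. For $R\ge1$ and $i=0,1,\dots$, put
$$h_i=2^{-i},\qquad w_i=e^{-1/h_i},\qquad Y_i=h_i\mathbb Z^{t-1}\cap[0,R]^{t-1}\subset P.$$
On square summable families $v=(v_{i,y})$, $y\in Y_i$, define
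$$a_j(v,v)=\sum_{i,y}e^{-y_j}v_{i,y}^2,\qquad f(v)=\sum_{i,y}w_iv_{i,y}.$$
The sum of the forms is an equivalent inner product, $f$ is bounded, and $\chi^2\le te^{2R\sqrt t}$. For large $\Gamma$, the choice $R=c\log\Gamma$ therefore gives $\chi\le\Gamma$.

The function $k(x)=1/\sum_je^{x_j}$ decays exponentially on $P$. For $x\in P$ and $\alpha_j=e^{x_j}$, the solution is $u_{i,y}=w_ik(x-y)$, and
$$\|u\|_\alpha^2=\sum_{i,y}w_i^2k(x-y)\le C\sum_iw_i^2h_i^{1-t}\le C.$$

Suppose that $X$ satisfies (1.2) with $\kappa=\infty$, and that $\dim X<|Y_i|$ for some $i$. Then there is a unit vector $(b_y)$ with $\sum_yb_yv_{i,y}=0$ for all $v\in X$. The Cauchy–Schwarz inequality, applied to $u-u_X$, gives
$$w_i^2\Big|\sum_yb_yk(x-y)\Big|^2\le C\epsilon^2\sum_yb_y^2k(x-y).$$
Integration over $P$ yields

$$w_i^2\int_P\Big|\sum_yb_yk(x-y)\Big|^2dx\le C\epsilon^2. \tag{A.1}$$

To bound the left side from below, we compute the Fourier transform of $k$. Let $\mathsf G$ denote Euler's gamma function. For $\zeta\in P$,
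$$\prod_{j=1}^t\mathsf G(1/t-\mathrm i\zeta_j)=\int_{\mathbb R^t}\exp\Big(\sum_j\big((1/t-\mathrm i\zeta_j)z_j-e^{z_j}\big)\Big)dz=\sqrt t\int_Pk(x)e^{-\mathrm i\zeta\cdot x}dx.$$
The second equality follows by writing $z=x+s(1,\dots,1)$ and integrating over $s$. Stirling's formula now gives $|\hat k(\zeta)|\ge ce^{-C|\zeta|}$.

Apply Plancherel's theorem in (A.1), and keep only the frequencies in $[-\pi/h_i,\pi/h_i]^{t-1}$. The exponentials $e^{-\mathrm i\zeta\cdot y}$, $y\in Y_i$, are orthogonal on this cube. It follows that $\epsilon\ge e^{-C_0/h_i}$ for a constant $C_0$.

For small $\epsilon$, take the largest $i$ with $e^{-C_0/h_i}>\epsilon$. Then $1/h_i\ge\log(1/\epsilon)/(2C_0)$, and every $X$ satisfying (1.2) has
$$\dim X\ge|Y_i|\ge(R/h_i)^{t-1}\ge c\big(\log\Gamma\,\log(1/\epsilon)\big)^{t-1}.\qquad∎$$

## References

[1] A. Abdulle and P. Henning, *A reduced basis localized orthogonal decomposition*, J. Comput. Phys., 295 (2015), pp. 379–401.

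[2] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton University Press, Princeton, NJ, 1982.

[3] J. Antezana, G. Corach, M. Ruiz, and D. Stojanoff, *Weighted projections and Riesz frames*, arXiv:math/0411326, 2004.

[4] I. Babuška and R. Lipton, *Optimal local approximation spaces for generalized finite element methods with application to multiscale problems*, Multiscale Model. Simul., 9 (2011), pp. 373–406.

[5] M. Bachmayr and A. Cohen, *Kolmogorov widths and low-rank approximations of parametric elliptic PDEs*, Math. Comp., 86 (2017), pp. 701–724.

[6] E. T. Chung, Y. Efendiev, and W. T. Leung, *Constraint energy minimizing generalized multiscale finite element method*, Comput. Methods Appl. Mech. Engrg., 339 (2018), pp. 298–319.

[7] A. Cohen, W. Dahmen, M. Dolbeault, and A. Somacal, *Reduced order modeling for elliptic problems with high contrast diffusion coefficients*, arXiv:2304.10971, 2023.

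[8] R. Courant, *Dirichlet's Principle, Conformal Mapping, and Minimal Surfaces*, Interscience, New York, 1950.

[9] I. I. Dikin, *On the speed of an iterative process*, Upravlyaemye Sistemi, 12 (1974), pp. 54–60.

[10] A. Forsgren and G. Sporre, *On weighted linear least-squares problems related to interior methods for convex quadratic programming*, SIAM J. Matrix Anal. Appl., 23 (2001), pp. 42–56.

[11] Y. Maday, A. T. Patera, and G. Turinici, *A priori convergence theory for reduced-basis approximations of single-parameter elliptic partial differential equations*, J. Sci. Comput., 17 (2002), pp. 437–446.

[12] A. Målqvist and D. Peterseim, *Localization of elliptic multiscale problems*, Math. Comp., 83 (2014), pp. 2583–2603.

[13] G. Stampacchia, *Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus*, Ann. Inst. Fourier, 15 (1965), pp. 189–257.

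[14] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, NJ, 1970.

[15] G. W. Stewart, *On scaled projections and pseudoinverses*, Linear Algebra Appl., 112 (1989), pp. 189–193.

[16] M. J. Todd, *A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm*, Oper. Res., 38 (1990), pp. 1006–1018.

[17] S. A. Vavasis and Y. Ye, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Program., 74 (1996), pp. 79–120.
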